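\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,thm-restate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\BB}{\boldsymbol{B}}
\newcommand{\II}{\boldsymbol{I}}
\newcommand{\LL}{\boldsymbol{L}}
\newcommand{\MM}{\boldsymbol{M}}
\newcommand{\NN}{\boldsymbol{N}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\ee}{\boldsymbol{e}}
\newcommand{\xx}{\boldsymbol{x}}
\allowdisplaybreaks

\title{The Entrywise Condition Number of Escape Probabilities\\ on Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
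We study how escape probabilities react to relative errors in the edge weights of an $n$-vertex graph.
Let $q>0$ be the probability that a random walk from $s$ reaches $t$ before $p$.
The known entrywise perturbation bounds let an error $\epsilon$ in the weights grow to order $\epsilon n$ in $\ln q$. On directed graphs this can happen even when $q=1/2$.

We show that on connected undirected graphs with weights in $[1,U]$, under errors that keep the graph undirected, the relative condition number of $q$ is
\[
O\Big(\min\Big\{\,n,\ \ n^{1/3}\ell^{2/3},\ \ \ell+\sqrt{\ell\ln (nU)}\,\Big\}\Big),\qquad \ell=1+\ln(1/q).
\]
This is the worst case up to a constant factor, for every $n$, every $U$, and every upper bound $\lambda\ge 20$ on $\ell$.
We also prove a dimension-free relative perturbation bound for the nonzero entries of the inverse of a symmetric diagonally dominant $M$-matrix.
\end{abstract}

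\section{Introduction}

Quantities attached to random walks are often exponentially small, and a norm-wise error bound says nothing about them.
Chen, Ghadiri, Nguyen, Peng, and Yang \cite{CGNPY24} therefore studied Laplacian solving in floating-point arithmetic, with a small \emph{relative} error in every entry. Faster algorithms with this guarantee followed for fixed-point inputs \cite{GY25,FGY25}.

The analysis in \cite{CGNPY24} rests on a perturbation bound, their Lemma 5.3. If every edge weight changes by a factor of at most $\eu^{\epsilon}$, then every entry of the inverse changes by a factor of at most $\eu^{2\epsilon n}$.
That lemma is proved for directed graphs. The example that motivates the paper, however, is an undirected graph with an exponentially small escape probability.
This suggests a question. \emph{On an undirected graph, is the factor $n$ needed only when the probability is exponentially small? What is the correct factor otherwise?}

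Let $q=\P(s,t,p)$ be the probability that the walk from $s$ reaches $t$ before $p$. For $q>0$ define
\[
\ell=1+\ln\frac1q,\qquad\qquad \kappa=\sum_{e\in E}\left|\frac{\partial\ln q}{\partial \ln w_e}\right| .
\]
Thus $\kappa$ is the entrywise condition number: to first order, relative errors of size $\epsilon$ in the weights cause a worst-case relative error of $\kappa\epsilon$ in $q$. The answer to the question is given by the function
\[
\Phi(n,U,\ell)=\min\Big\{\,n,\ \ n^{1/3}\ell^{2/3},\ \ \ell+\sqrt{\ell\ln (nU)}\,\Big\}.
\]

\begin{restatable}{theorem}{mainTheorem}
\label{thm:main}
Let $G$ be a connected undirected graph with $n$ vertices and weights in $[1,U]$, and let $s,t,p$ be distinct vertices with $\P(s,t,p)>0$. Then $\kappa=O(\Phi(n,U,\ell))$.
Conversely, for all $n\ge3$, $U\ge1$, and $\lambda\ge20$, there is such an instance with at most $n$ vertices, $\ell\le\lambda$, and $\kappa=\Omega(\Phi(n,U,\lambda))$. The implied constants are absolute.
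\end{restatable}

In particular, $\kappa=\Omega(n)$ forces $q=\eu^{-\Omega(n)}$.
Among instances with $\ell\le 20$, the worst condition number is $\Theta(\sqrt{\log n})$ for polynomially bounded weights and $\Theta(n^{1/3})$ for arbitrary weights.
The second bound is attained by weights whose floating-point exponents have $O(\log n)$ bits.
Corollary~\ref{cor:finite} extends the upper bounds to errors that are not infinitesimal.

For the entries of the inverse, the dimension can be removed altogether.
Let $\NN$ be an SDDM matrix (Definition~\ref{def:sddm}). Its \emph{weights} are the magnitudes of its nonzero off-diagonal entries and its nonzero row sums. We measure how small an entry $\NN^{-1}_{st}>0$ is by
\[
d_{\NN}(s,t)=\ln\frac{\sqrt{\NN^{-1}_{ss}\NN^{-1}_{tt}}}{\NN^{-1}_{st}}\ \ge 0 .
\]
As in \cite{CGNPY24}, $a\approx_\epsilon b$ means $\eu^{-\epsilon}a\le b\le \eu^{\epsilon}a$.

\begin{restatable}{theorem}{inverseTheorem}
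\label{thm:inverse}
Let $\NN$ and $\MM$ be SDDM matrices with $|\NN_{ij}|\approx_\epsilon|\MM_{ij}|$ for all $i\ne j$ and $\sum_j\NN_{ij}\approx_\epsilon\sum_j\MM_{ij}$ for all $i$. If $\NN^{-1}_{st}>0$, then
\[
2+d_{\MM}(s,t)\approx_\epsilon 2+d_{\NN}(s,t)
\qquad\text{and}\qquad
\left|\ln\frac{\MM^{-1}_{st}}{\NN^{-1}_{st}}\right|\le(\eu^\epsilon-1)\big(2+d_{\NN}(s,t)\big).
\]
For every $\epsilon>0$, each conclusion becomes false if its $\epsilon$ is replaced by a smaller number.
\end{restatable}

For example, suppose the weights are at least $1$. Then $\NN^{-1}_{ss}\le n$, so for $\epsilon\le1$ an entry of size $n^{-O(1)}$ changes by a factor of $\eu^{O(\epsilon\log n)}$ rather than $\eu^{2\epsilon n}$.
Our last result extends the upper bound of Theorem~\ref{thm:main} to linear systems with a nonnegative right-hand side.

\begin{restatable}{theorem}{systemTheorem}
\label{thm:system}
Let $\NN\in\R^{n\times n}$ be an SDDM matrix with weights $w_e\in[1,U]$. Let $\bb\ge0$ be fixed, let $\xx=\NN^{-1}\bb$, and suppose $x_s>0$. Then
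\[
\sum_e\left|\frac{\partial \ln x_s}{\partial\ln w_e}\right|=O\left(\Phi\Big(n,\,U,\,1+\ln\frac{\|\xx\|_\infty}{x_s}\Big)\right).
\]
\end{restatable}

These results concern the conditioning of the problems. We do not claim new running times.

Section~\ref{sec:related} compares the results with earlier bounds, and Section~\ref{sec:prelim} fixes notation.
Section~\ref{sec:potentials} expresses $\kappa$ through two potentials and uses them to draw the graph in the plane.
Section~\ref{sec:bounded} proves the bound that depends on $U$, together with Theorem~\ref{thm:inverse}.
Section~\ref{sec:floating} proves the cube-root bound and Theorem~\ref{thm:system}.
Section~\ref{sec:examples} gives the matching examples and completes the proof of Theorem~\ref{thm:main}.

\subsection{Discussion and Related Work}
\label{sec:related}

Our bounds require the errors to be symmetric. The following gambler's ruin example shows why.

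\begin{example}
\label{ex:directed}
Take the cycle on $0,1,\dots,2k$ with unit arcs in both directions, and let $p=0$, $s=k$, and $t=2k$. Then $q=1/2$.
Multiply every arc from $i$ to $i-1$ (modulo $2k+1$) by $\eu^\epsilon$. The escape probability becomes $1/(1+\eu^{\epsilon k})$.
So a factor of order $n$ is needed even when the original graph is undirected and the perturbed graph is Eulerian.
\end{example}

\paragraph{Entrywise perturbation bounds.}
Bounds with a factor of order $n$ go back to O'Cinneide \cite{OC93} for stationary distributions and to Alfa, Xue, and Ye \cite{AXY02} for diagonally dominant $M$-matrices. See also \cite[Section 7.4]{G26} for conductance errors in networks.
Thiede, Van Koten, and Weare \cite{TVW15} bound the sensitivity of the stationary distribution of a given chain in terms of its hitting probabilities.
We are not aware of an earlier bound on $\kappa$ that is sublinear in $n$ for undirected graphs with arbitrary weights.

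\paragraph{Spectral bounds.}
The hypothesis of Theorem~\ref{thm:inverse} implies $\eu^{-\epsilon}\NN\preceq\MM\preceq \eu^{\epsilon}\NN$. This alone bounds the relative error in $\NN^{-1}_{st}$ by $(\eu^\epsilon-1)\eu^{d}$, where $d=d_{\NN}(s,t)$.
Together with the bounds above, it gives the entry a condition number of at most $\min\{2n,\eu^d\}$. Lemma~\ref{lem:entry} gives $1+d$.
The quantity $d$ is a symmetrized form of the Green metric \cite{BB07}, and it is close to the probability distance of \cite{FGY25}.
Our proof uses the logarithm of the ratio of two positive solutions, a device from the theory of Agmon estimates and optimal Hardy weights \cite{DFP14,KPP18}.

\paragraph{Sensitivity of random walks.}
It is well known that bounded changes of the weights can move the exit distribution of a tree \cite{L87,B91}.
Ding and Peres \cite{DP13} and Hermon and Peres \cite{HP18} use this effect to change mixing times, the latter with errors only slightly larger than $1/\sqrt{\log n}$.
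The $\Omega(\sqrt{\log n})$ case of our lower bound is the same effect.
Our matching upper bound combines entropy with Cauchy--Schwarz, as is done for harmonic functions in \cite{BDKY15}. It is also related to work on the localization of electrical flows \cite{SRS18,GNS26}.

\paragraph{The exponent $1/3$.}
Paterson, Peres, Thorup, Winkler, and Zwick \cite{PPTWZ09} proved that $n$ blocks overhang a table by $O(n^{1/3})$. They compare the second moment of a mass distribution with its \emph{spread} along a sequence of local moves. We take this idea from them.
Our setting has two further difficulties. A network comes with no sequence of moves, since its edges can be arbitrarily long and can cross. Moreover, a relative error bound needs estimates that scale with $q$.
The exponent $1/3$ also occurs in the coin problem for branching programs \cite{BGZ21}.

\section{Preliminaries}
\label{sec:prelim}

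From now on, graphs $G=(V,E,w)$ are connected, simple, and undirected, with positive weights. The walk leaves a vertex along an edge chosen with probability proportional to its weight.
For an oriented edge $e=(a,b)$ and $y\in\R^V$, let $\nabla_ey=y(a)-y(b)$. The Laplacian $\LL$ satisfies
\[
y^\top\LL z=\sum_{e\in E}w_e\,\nabla_ey\,\nabla_ez .
\]
We write $\ee_a$ for a standard basis vector. An \emph{instance} is a graph with distinct vertices $s,t,p$ such that $q=\P(s,t,p)>0$.

\begin{definition}[SDDM]
\label{def:sddm}
A matrix $\NN$ is SDDM if it is symmetric and invertible, its off-diagonal entries are nonpositive, and its row sums are nonnegative.
Its graph has one extra vertex $p$, with weights $w_{ij}=-\NN_{ij}$ and $w_{ip}=\sum_j\NN_{ij}$. Edges of weight zero are omitted.
\end{definition}

Thus $\NN$ is the Laplacian of its graph with row and column $p$ removed.
We use the standard facts that $\NN^{-1}_{st}=\P(s,t,p)\,\NN^{-1}_{tt}$ and that $\NN^{-1}_{ss}$ is the effective resistance between $s$ and $p$. This resistance is at most $n$ when all weights are at least $1$.

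\paragraph{Spanning forests.}
Let the weight of a forest be the product of its edge weights. By the all-minors matrix-tree theorem \cite{C82}, $\det\NN$ is the total weight of the spanning trees. Likewise, $Z_{st}:=\det(\NN)\,\NN^{-1}_{st}$ is the total weight of the spanning forests with two trees, one containing $p$ and the other containing $s$ and $t$.

\begin{lemma}
\label{lem:forest}
Every instance has $\kappa\le2n$. If each weight is multiplied by a factor in $[1,\eu^\epsilon]$, then $\ell$ changes by at most $\epsilon n$ and $\kappa$ changes by at most $2n(\eu^{\epsilon n}-1)$.
\end{lemma}

\begin{proof}
We have $q=Z_{st}/Z_{tt}$. For $Z\in\{Z_{st},Z_{tt}\}$, the derivative $\partial\ln Z/\partial\ln w_e$ is the fraction of $Z$ contributed by forests that contain $e$. These fractions sum to $n-2$, so $\kappa\le 2n$.
The perturbation multiplies the weight of each forest by a factor in $[1,\eu^{\epsilon n}]$. Hence $q$ and each of the fractions change by a factor of at most $\eu^{\epsilon n}$.
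\end{proof}

\paragraph{Interpolation.}
If $w_e\approx_\epsilon w'_e$ for all $e$, we join the two weight vectors by the path
\begin{equation}
\label{eq:path}
w_e(\theta)=w_e^{1-\theta}(w'_e)^{\theta},\qquad 0\le\theta\le1 .
\end{equation}
Along it, $|\frac{d}{d\theta}\ln w_e(\theta)|\le\epsilon$. If both ends have weights in $[1,U]$, so does the whole path.

\section{Potentials Associated with Escape Probability}
\label{sec:potentials}

Fix an instance and let $h(a)=\P(a,t,p)$, with $h(t)=1$ and $h(p)=0$. Then $\LL h=C(\ee_t-\ee_p)$, where $C$ is the effective conductance between $t$ and $p$.
Let $g$ be the potential with $g(t)=g(p)=0$ for which $\LL g$ agrees with $\ee_s$ outside $\{t,p\}$.
The entries of $\LL g$ sum to zero, and $h^\top\LL g=g^\top\LL h=0$. Therefore
\begin{equation}
\label{eq:Lg}
\LL g=\ee_s-q\,\ee_t-(1-q)\,\ee_p .
\end{equation}
By the maximum principle, $0\le g\le\gamma$, where $\gamma:=g(s)>0$ is the effective resistance between $s$ and $\{t,p\}$.

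We orient each edge $e=(a,b)$ so that $g(a)\ge g(b)$, and we call $a$ its \emph{top}. The two potentials induce the currents
\[
f_e=w_e\nabla_eg\ge0,\qquad j_e=w_e\nabla_eh .
\]

\begin{lemma}
\label{lem:formula}
$q\kappa=\sum_e w_e|\nabla_eg|\,|\nabla_eh|=\sum_ef_e|\nabla_eh|$.
\end{lemma}

\begin{proof}
Let a dot denote the derivative in $w_e$. The vector $\dot h$ vanishes on $\{t,p\}$, and $\LL\dot h=-\dot\LL h$ outside $\{t,p\}$.
By \eqref{eq:Lg}, $\dot q=g^\top\LL\dot h=-g^\top\dot\LL h=-\nabla_eg\,\nabla_eh$.
\end{proof}

Both of our upper bounds use the following entropy estimate. Let $H=h+q$, and for $y,z>0$ let
\[
D(y,z)=y\ln\frac yz-y+z=\int_z^y\ln\frac xz\,dx .
\]
Taylor's theorem gives $D(y,z)\ge(y-z)^2/(2\max\{y,z\})$.

\begin{lemma}
\label{lem:entropy}
$\sum_{e=(a,b)}w_e\,g(a)\,D(H(b),H(a))\le q\ell$.
\end{lemma}

\begin{proof}
Let $\eta=H\ln H$. At a vertex $a\notin\{t,p\}$ the function $H$ is harmonic, so $\sum_bw_{ab}D(H(b),H(a))=-(\LL\eta)(a)$, where $b$ ranges over all neighbors of $a$.
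Multiply by $g(a)$ and sum over $a$. All terms are nonnegative, so by \eqref{eq:Lg} the sum in the lemma is at most
\[
q\,\eta(t)+(1-q)\,\eta(p)-\eta(s)=q\Big((1+q)\ln(1+q)-2\ln2+(1+q)\ln\frac1q\Big).
\]
This is at most $q\ell$, because $(1+q)\ln(1+q)\le2\ln2$ and $q\ln(1/q)\le1$.
\end{proof}

\subsection{Level Set View}

We draw each vertex $a$ at the point $(h(a),g(a))$ and each edge as a straight segment. Segments may cross or overlap.
Call a height $\tau\in(0,\gamma)$ \emph{regular} if it is not a value of $g$. For such $\tau$, let $E_\tau$ be the set of edges $(a,b)$ with $g(b)<\tau<g(a)$.
An edge $e=(a,b)\in E_\tau$ meets height $\tau$ at the position
\[
x_e(\tau)=h(a)-(g(a)-\tau)\,v_e,\qquad\text{where}\quad v_e=\frac{\nabla_eh}{\nabla_eg}=\frac{j_e}{f_e}.
\]
We view $e$ as a particle of mass $f_e$ and velocity $v_e$, and we put $\mu_\tau=\sum_{e\in E_\tau}f_e\,\delta_{x_e(\tau)}$.

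\begin{lemma}
\label{lem:level}
Each $\mu_\tau$ is a probability measure on $[0,1]$ with mean $q$. The family extends to a weakly continuous family on $[0,\gamma]$, with $\mu_\gamma=\delta_q$ and $\mu_0=q\delta_1+(1-q)\delta_0$.
\end{lemma}

\begin{proof}
The set $\{a:g(a)>\tau\}$ contains $s$ but neither $t$ nor $p$, and its edge boundary is $E_\tau$. Hence $\sum_{E_\tau}f_e=1$ and $\sum_{E_\tau}j_e=0$.
Put $\mu_\tau=0$ outside $[0,\gamma]$. Horizontal edges have $f_e=0$, so at every height the one-sided limits satisfy
\[
\mu_{\tau-}-\mu_{\tau+}=\sum_{a:\,g(a)=\tau}(\LL g)(a)\,\delta_{h(a)}.
\]
With \eqref{eq:Lg}, this gives continuity on $(0,\gamma)$ and the limits at both ends. The mean has derivative $\sum_{E_\tau}f_ev_e=\sum_{E_\tau}j_e=0$ at regular heights, so it always equals $q$.
\end{proof}

\section{Bounded Edge Weights}
\label{sec:bounded}

The next bound depends on the graph only through $q$ and $\gamma C$.

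\begin{lemma}
\label{lem:bounded}
Every instance has $\kappa\le\sqrt{12\,\ell\,\ln(1+\gamma C/q)}$. In particular, if $\gamma C\le n^2U$, then
\[
\kappa\le\sqrt{12\,\ell\,\big(\ell+\ln(n^2U)\big)}.
\]
This condition holds when the weights are in $[1,U]$.
\end{lemma}

\begin{proof}
Let $\tau_0=q/C$, and for $e=(a,b)$ let $M_e=\max\{H(a),H(b)\}$. By Lemma~\ref{lem:formula} and Cauchy--Schwarz, $(q\kappa)^2\le XY$, where
\[
X=\sum_{e=(a,b)}w_e(\nabla_eh)^2\,\frac{g(a)+\tau_0}{M_e},\qquad
Y=\sum_{e=(a,b)}w_e(\nabla_eg)^2\,\frac{M_e}{g(a)+\tau_0}.
\]
The ratio $(\nabla_eh)^2/M_e$ is at most $2D(H(b),H(a))$, and it is also at most $\nabla_eh\,\nabla_e\ln H$. By Lemma~\ref{lem:entropy},
\[
X\le2q\ell+\tau_0\,(\ln H)^\top\LL h=2q\ell+q\ln\frac{1+q}q\le3q\ell .
\]
For an edge with $f_e>0$, the average of $x_e(\tau)+q$ over $g(b)<\tau<g(a)$ is $(H(a)+H(b))/2\ge M_e/2$. Therefore, by Lemma~\ref{lem:level},
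\[
Y\le2\sum_{e=(a,b):\,f_e>0}\int_{g(b)}^{g(a)}f_e\,\frac{x_e(\tau)+q}{\tau+\tau_0}\,d\tau
=2\int_0^\gamma\frac{2q}{\tau+\tau_0}\,d\tau=4q\ln\Big(1+\frac{\gamma C}q\Big).
\]
This proves the first bound. The second follows from $\ln(1+n^2U/q)\le\ell+\ln(n^2U)$. Weights in $[1,U]$ give $\gamma\le n$ and $C=\sum_aw_{ap}h(a)\le nU$.
\end{proof}

\subsection{Entries of the Inverse}

An entry of the inverse is symmetric in $s$ and $t$. This symmetry allows a direct argument that gives the best constant and needs no bound on the weights.

\begin{lemma}
\label{lem:entry}
If $\NN$ is SDDM and $\NN^{-1}_{st}>0$, then $\sum_e|\partial\ln\NN^{-1}_{st}/\partial\ln w_e|\le1+d_{\NN}(s,t)$.
\end{lemma}

\begin{proof}
Restrict $\NN$ to the irreducible block containing $s$ and $t$. Then $u=\NN^{-1}\ee_s$ and $y=\NN^{-1}\ee_t$ are positive. Extend them by zero at $p$, and let $z=\NN^{-1}_{st}=u_t=y_s$. We have
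\[
\frac{\partial z}{\partial w_e}=-\nabla_eu\,\nabla_ey,\qquad \sum_ew_e\nabla_eu\,\nabla_ey=u^\top\NN y=z .
\]
It therefore suffices to show that the negative terms of the last sum have total magnitude at most $z\,d_{\NN}(s,t)/2$.

Edges at $p$ give positive terms. For any other edge $e=\{a,b\}$, put $\alpha=u_ay_b$ and $\beta=u_by_a$. Then
\begin{equation}
\label{eq:edge}
(\alpha-\beta)\ln\frac\alpha\beta\ \ge\ 4\big(\sqrt\alpha-\sqrt\beta\big)^2\ \ge\ 4\max\{0,\,-\nabla_eu\,\nabla_ey\}.
\end{equation}
The first inequality is Cauchy--Schwarz applied to $\int_\beta^\alpha x^{-1/2}dx$. The second follows from $2\sqrt{\alpha\beta}\le u_ay_a+u_by_b$.

For each $a\ne p$,
\[
\sum_{b\ne p}w_{ab}(u_ay_b-u_by_a)=y_a(\NN u)_a-u_a(\NN y)_a=z\,(\ee_s-\ee_t)_a .
\]
Multiply by $\ln(u_a/y_a)$ and sum over $a$ to get
\[
\sum_{\{a,b\}\not\ni p}w_{ab}(u_ay_b-u_by_a)\ln\frac{u_ay_b}{u_by_a}=z\ln\frac{u_sy_t}{y_su_t}=2z\,d_{\NN}(s,t).
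\]
Together with \eqref{eq:edge}, this gives the required bound.
\end{proof}

\inverseTheorem*

\begin{proof}
Join the weights of $\NN$ to those of $\MM$ by the path \eqref{eq:path}. Let $z(\theta)$ be the $(s,t)$ entry of the inverse along the path, and let $d(\theta)$ be the corresponding distance.
Lemma~\ref{lem:entry} gives $|(\ln z)'|\le\epsilon(1+d)$. It also shows that the logarithm of a diagonal entry has derivative at most $\epsilon$ in magnitude.
Hence $|d'|\le\epsilon(2+d)$, and so $2+d(\theta)\approx_{\epsilon\theta}2+d(0)$. Substituting this into the bound on $(\ln z)'$ and integrating proves the second conclusion.

For sharpness, let $\xi>0$. Let $\NN(\xi)$ be the $n\times n$ tridiagonal matrix with off-diagonal entries $-1$, whose first and last row sums are $\eu^\xi-1$ and whose other row sums are $2\cosh\xi-2$. Direct multiplication shows that
\[
\NN(\xi)^{-1}_{ij}=\frac{\eu^{-\xi|i-j|}}{2\sinh\xi}.
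\]
Fix $1<c<\eu^\epsilon$, and take $\NN=\NN(\xi)$ and $\MM=\eu^{-\epsilon}\NN(c\xi)$. As $\xi\to0$, the ratios of the row sums tend to $c\,\eu^{-\epsilon}$ and $c^2\eu^{-\epsilon}$. So the hypothesis holds for some fixed $\xi$ and all $n$.
Now $d_{\NN}(1,n)=\xi(n-1)$, while
\[
d_{\MM}(1,n)=c\,d_{\NN}(1,n),\qquad \ln(\NN^{-1}_{1n}/\MM^{-1}_{1n})=(c-1)\,d_{\NN}(1,n)+O(1).
\]
Let $n\to\infty$ and then $c\to \eu^\epsilon$.
\end{proof}

\section{Floating Point Edge Weights}
\label{sec:floating}

With floating-point weights, $\ln(\gamma C)$ can be far larger than $n$, so we need a different argument. In this section the weights are arbitrary positive reals.

For $e=(a,b)$, let $I_e$ be the open interval between $h(a)$ and $h(b)$. For $x\in I_e$, let $\tau_e(x)$ be the height of the segment $e$ at position $x$. We group the edges by their tops and define
\[
\phi_a(x)=\sum_{e=(a,b):\ x\in I_e}f_e .
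\]
By Lemma~\ref{lem:formula}, $q\kappa=\sum_a\int\phi_a$. Lemma~\ref{lem:entropy} limits how much of $\phi_a$ lies far from $h(a)$. Our goal is an $L^2$ bound, which limits how much of it lies close to $h(a)$.

Let $\chi(y)$ equal $1$, $1/2$, or $0$ according to whether $y$ is positive, zero, or negative. For regular $\tau$ and $x\in\R$, define
\[
F(x,\tau)=\sum_{e\in E_\tau}f_e\,\chi(x_e(\tau)-x),\qquad
J(x,\tau)=\sum_{e\in E_\tau}j_e\,\chi(x-x_e(\tau)).
\]
These are the mass to the right of $x$ and the momentum to the left of $x$. Both are step functions of $x$, and at a jump each equals the average of its one-sided limits.
The terms of $J$ have both signs. The key point is that conservation of current turns $J$ into a sum of nonnegative terms.

\begin{lemma}
\label{lem:J}
Let $x\in(0,1)$ not be a value of $h$. For every regular $\tau$,
\begin{equation}
\label{eq:J}
J(x,\tau)=\sum_{e:\ x\in I_e}|j_e|\,\chi(\tau_e(x)-\tau),
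\end{equation}
and $\int_0^\gamma J(x,\tau)\,d\tau\le\min\{x,q\}$. Moreover, $J(\cdot,\tau)\ge0$ on all of $\R$ for every regular $\tau$.
\end{lemma}

\begin{proof}
Suppose first that no segment passes through $(x,\tau)$. Let $Q$ be the open quadrant above and to the left of this point. It contains neither $t$ nor $p$, so
\[
\sum_{e=(a,b)}j_e\big(\mathbf 1_Q(a)-\mathbf 1_Q(b)\big)=\sum_{a\in Q}(\LL h)(a)=0 .
\]
Follow each segment from $a$ to $b$ and record where it crosses the boundary of $Q$.
A crossing of the bottom side leaves $Q$ and contributes $j_e$. These crossings contribute $J(x,\tau)$ in total.
A crossing of the right side enters $Q$ if $j_e>0$ and leaves $Q$ if $j_e<0$, so it contributes $-|j_e|$. This proves \eqref{eq:J}.

In general, a segment through $(x,\tau)$ is neither horizontal nor vertical. So \eqref{eq:J} follows by averaging its limits as the height tends to $\tau$ from above and from below.
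By \eqref{eq:J}, $J(\cdot,\tau)$ is nonnegative at all but finitely many points of $[0,1]$. It vanishes outside $[0,1]$, since $\sum_{E_\tau}j_e=0$. Each value is the average of two one-sided limits, so $J(\cdot,\tau)\ge0$ everywhere.

Finally, $\int\min\{x,y\}\,d\mu_\tau(y)$ is a continuous piecewise linear function of $\tau$. Its derivative is $J(x,\tau)$ at all but finitely many heights. Lemma~\ref{lem:level} now gives $\int_0^\gamma J\,d\tau=\min\{x,q\}-qx$.
\end{proof}

\begin{lemma}
\label{lem:spread}
$\displaystyle\sum_a\int_0^1(x+q)\,\phi_a(x)^2\,dx\le\frac52\,q^2\ell$.
\end{lemma}

\begin{proof}
We bound the following quantity from both sides:
\[
K=\int_0^\gamma\sum_{e\in E_\tau}\big(x_e(\tau)+q\big)\,f_e\,J(x_e(\tau),\tau)\,d\tau .
\]

\textbf{Upper bound.}
Let $S(\tau)=\int_0^1(x+q)F(x,\tau)^2\,dx$. This is our weighted version of the spread. By Lemma~\ref{lem:level}, it extends to a continuous piecewise polynomial function on $[0,\gamma]$, with $S(0)\ge0$ and $S(\gamma)=\int_0^q(x+q)\,dx=\frac32q^2$.

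At all but finitely many regular heights, particles with the same position have the same velocity. Fix such a height. Consider the particles at one position $y$, with total mass $f$, velocity $v$, and total momentum $j=fv$.
At $y$, the function $F$ jumps by $-f$ and the function $J$ jumps by $j$. Hence $F^2$ jumps by $-2fF(y,\tau)$, and $JF$ jumps by $jF(y,\tau)-fJ(y,\tau)$.
The jump of $F^2$ moves with velocity $v$, so
\[
S'(\tau)=2\sum_{e\in E_\tau}(x_e+q)\,j_e\,F(x_e,\tau).
\]
The function $JF$ vanishes outside $[0,1]$, so integration by parts gives
\[
\sum_{e\in E_\tau}(x_e+q)\big(j_eF(x_e,\tau)-f_eJ(x_e,\tau)\big)=-\int_0^1JF\,dx .
\]
Combining these two identities and integrating over $\tau$, we get
\[
K=\frac{S(\gamma)-S(0)}2+\int_0^1\int_0^\gamma JF\,d\tau\,dx .
\]
Markov's inequality for $\mu_\tau$ gives $F(x,\tau)\le\min\{1,q/x\}$. Therefore, by Lemma~\ref{lem:J},
\[
K\le\frac34q^2+\int_0^qx\,dx+\int_q^1\frac{q^2}x\,dx=q^2\Big(\frac54+\ln\frac1q\Big)\le\frac54q^2\ell .
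\]

\textbf{Lower bound.}
Since $J\ge0$, we may discard the edges with $v_e=0$. For each remaining edge $e=(a,b)$ with $f_e>0$, substitute $x=x_e(\tau)$. Its contribution to $K$ becomes
\[
\int_{I_e}(x+q)\,\frac{f_e}{|v_e|}\,J(x,\tau_e(x))\,dx .
\]
Formula \eqref{eq:J} applies for all but finitely many $x$. In that formula, keep only the edges $e'$ that have the same top $a$ and satisfy $f_{e'}>0$ and $x\in I_{e'}$. These edges include $e$, and each of them satisfies
\[
\tau_{e'}(x)=g(a)-\frac{|x-h(a)|}{|v_{e'}|},\qquad |j_{e'}|=f_{e'}|v_{e'}| .
\]
So $e'$ passes above $e$ exactly when $|v_{e'}|>|v_e|$, and
\[
\frac{f_e}{|v_e|}\,J(x,\tau_e(x))\ \ge\ \sum_{e'}f_ef_{e'}\,\frac{|v_{e'}|}{|v_e|}\,\chi(|v_{e'}|-|v_e|)\ \ge\ \sum_{e'}f_ef_{e'}\,\chi(|v_{e'}|-|v_e|).
\]
Now sum over $e$ in the same set of edges. Since $\chi(y)+\chi(-y)=1$, the right side sums to $\phi_a(x)^2/2$. Thus $K\ge\frac12\sum_a\int_0^1(x+q)\phi_a(x)^2\,dx$, and the lemma follows.
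\end{proof}

We combine the two estimates with a classical inequality of Carlson--Levin type, whose short proof we include.

\begin{lemma}
\label{lem:carlson}
If $\rho\ge0$ is a bounded measurable function on $\R$ with compact support, then
$\big(\int\rho\big)^3\le\frac92\int|y|\rho(y)\,dy\cdot\int\rho^2$.
\end{lemma}

\begin{proof}
Call the three integrals $\sigma$, $A$, and $B$. We may assume $\sigma>0$. With $r=3A/\sigma$, Cauchy--Schwarz gives
\[
\frac23\sigma=\sigma-\frac Ar\le\int_{-r}^r\rho(y)\Big(1-\frac{|y|}r\Big)dy\le\sqrt{\frac{2rB}3}=\sqrt{\frac{2AB}\sigma}.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:cube}
Every instance has $\kappa\le\frac94(n-2)^{1/3}\ell^{2/3}$.
\end{lemma}

\begin{proof}
Fix $a\notin\{t,p\}$. Substitute $y=\ln((x+q)/H(a))$ and put $\rho(y)=(x+q)\phi_a(x)$. The three integrals of Lemma~\ref{lem:carlson} become
\[
\sigma_a=\sum_{e=(a,b)}f_e|\nabla_eh|,\qquad
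A_a=\sum_{e=(a,b)}f_e\,D(H(b),H(a)),\qquad
B_a=\int_0^1(x+q)\phi_a(x)^2\,dx,
\]
where the sums are over edges with top $a$.
Since $f_e\le w_eg(a)$, Lemma~\ref{lem:entropy} gives $\sum_aA_a\le q\ell$. Lemma~\ref{lem:spread} gives $\sum_aB_a\le\frac52q^2\ell$. Edges with top $t$ or $p$ have $f_e=0$. By H\"older's inequality,
\[
q\kappa=\sum_a\sigma_a\le\sum_a\Big(\frac92A_aB_a\Big)^{1/3}\le\Big(\frac92\,(n-2)\cdot q\ell\cdot\frac52q^2\ell\Big)^{1/3}.
\]
It remains to note that $45/4<(9/4)^3$.
\end{proof}

Both upper bounds can be integrated.

\begin{corollary}
\label{cor:finite}
Suppose the weights of an instance change from $w$ to $w'$, where $w_e\approx_\epsilon w'_e$ for all $e$. Let $\ell'$ be the new value of $\ell$. Then
\[
\big|(\ell')^{1/3}-\ell^{1/3}\big|\le\tfrac34\,\epsilon\,n^{1/3}.
\]
If both $w$ and $w'$ have entries in $[1,U]$, then also
$\sqrt{\ell'}\le \eu^{\sqrt3\epsilon}\sqrt\ell+\sinh(\sqrt3\epsilon)\sqrt{\ln(n^2U)}$.
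\end{corollary}

\begin{proof}
Along the path \eqref{eq:path} we have $|d\ell/d\theta|\le\epsilon\kappa$. Lemma~\ref{lem:cube} then gives the first claim.
Let $\Lambda=\ln(n^2U)$. By Lemma~\ref{lem:bounded}, the derivative of $\operatorname{arsinh}\sqrt{\ell/\Lambda}$ is at most $\sqrt3\epsilon$. The second claim follows from the inequality $\sinh(a+b)\le \eu^b\sinh a+\sinh b$ for $a,b\ge0$.
\end{proof}

So for $\epsilon\le1$, an escape probability of $1/2$ stays above $\exp(-O(1+\min\{\epsilon^3n,\ \epsilon^2\ln(nU)\}))$. In Example~\ref{ex:directed} it falls to $\exp(-\Omega(\epsilon n))$.

\subsection{Nonnegative Right-Hand Sides}

We reduce a linear system to escape probabilities by adding one vertex.

\systemTheorem*

\begin{proof}
By the forest formula, $x_s$ is a ratio of homogeneous polynomials in the weights, with nonnegative coefficients and degrees $n-1$ and $n$. As in Lemma~\ref{lem:forest}, the sum is at most $2n$.

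For the other two bounds, scale $\bb$ so that $\|\xx\|_\infty=1/2$. Let $u^i=\NN^{-1}\ee_i$, extend all vectors by zero at $p$, and put
\[
W_i=\sum_ew_e|\nabla_eu^i|\,|\nabla_e\xx| .
\]
Since $\partial x_s/\partial w_e=-\nabla_eu^s\,\nabla_e\xx$, we must bound $W_s/x_s$.

Add a vertex $t$, and join it to each $i$ with weight $\beta_i=b_i/(1-x_i)$. Let $\BB=\operatorname{diag}(\beta)$. Then $(\NN+\BB)\xx=\beta$, so $x_i=\P(i,t,p)$ in the new graph.
The potential $g$ for the starting vertex $i$ is $g^i=(\NN+\BB)^{-1}\ee_i$. Here $\gamma=g^i(i)\le\NN^{-1}_{ii}\le n$ and $C=\sum_aw_{ap}x_a\le nU$.

Define $\widetilde W_i$ in the same way as $W_i$, with $g^i$ in place of $u^i$. For $x_i>0$, Lemmas~\ref{lem:formula}, \ref{lem:bounded}, and~\ref{lem:cube} give
\[
\widetilde W_i\le x_i\,\Psi\Big(1+\ln\frac1{x_i}\Big),\qquad\text{where}\quad
\Psi(y)=\min\Big\{\tfrac94n^{1/3}y^{2/3},\ \sqrt{12y(y+\ln(n^2U))}\Big\}.
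\]
If $x_i=0$, then $\xx$ vanishes on the irreducible block that supports $g^i$, so $\widetilde W_i=0$.
We have $\Psi(y)\le y\Psi(1)$ for $y\ge1$, and $x(1+\ln(1/x))\le1$ for $x\le1$. Hence $\widetilde W_i\le\Psi(1)$ for all $i$.

The resolvent identity gives $u^i=g^i+\sum_a\beta_ag^i(a)\,u^a$. The coefficients $\beta_ag^i(a)$ are nonnegative and sum to $x_i$. Therefore
\[
W_i\le\widetilde W_i+x_i\max_aW_a .
\]
Since $x_i\le1/2$, this implies $\max_aW_a\le2\Psi(1)$. Taking $i=s$ now gives $W_s/x_s\le3\Psi(1+\ln(1/x_s))$. This proves the theorem, because $1/x_s=2\|\xx\|_\infty/x_s$.
\end{proof}

\section{Matching Examples}
\label{sec:examples}

The term $\ell$ in $\Phi$ is attained by the path with a hub from \cite[Example 1.1]{CGNPY24}.

\begin{lemma}
\label{lem:fan}
For every integer $k\ge1$, there is an unweighted instance with $k+2$ vertices, $\ell\le3k$, and $\kappa\ge k/3$.
\end{lemma}

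\begin{proof}
Take a path of $k$ unit edges from $s$ to $t$. Join each of its vertices other than $t$ to $p$ with weight $y$.
Let $\NN$ be the Laplacian of the path with row and column $t$ removed. Then $q$ is the off-diagonal corner entry of $(\NN+y\II)^{-1}$ (its only entry if $k=1$). The matrix is tridiagonal with off-diagonal entries $-1$, so $q=1/\det(\NN+y\II)$.
At $y=1$ the matrix is positive definite with diagonal entries at most $3$. Hence $q\ge3^{-k}$, and
$\kappa\ge|d\ln q/d\ln y|=\operatorname{tr}\big((\NN+\II)^{-1}\big)\ge k/3$.
\end{proof}

The other terms come from a strip whose weights grow geometrically. The growth pushes the walk along the strip, while its sideways motion is diffusive.

\begin{lemma}
\label{lem:strip}
Let $k\ge1$ and $m\ge3$ be integers, and let $T=km^2$. There is an instance with $\ell\le20k$ and $\kappa\ge km/4$ of each of the following kinds:
\begin{enumerate}
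\item[(a)] with at most $km^3$ vertices and weights in $[1,8^T]$;
\item[(b)] with at most $64^T$ vertices and unit weights.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\omega(z)=\sin(\pi z/m)$ and $c=\cos(\pi/m)\in[1/2,1)$. We use the identities
\[
\omega(z-1)+\omega(z+1)=2c\,\omega(z),\qquad \sum_{z=1}^{m-1}\omega(z)^2=\frac m2 .
\]

\textbf{The graph.}
The vertices are $s,t,p$ and the pairs $(i,z)$ with $1\le i\le T$ and $1\le z\le m-1$. We read $(i,0)$ and $(i,m)$ as $p$. The edges are as follows.
\begin{itemize}
\item For $1\le i<T$ and $z,z'\in\{0,\dots,m\}$ with $|z-z'|=1$, join $(i,z)$ to $(i+1,z')$ with weight $4^i$.
\item For $1\le z\le m-1$, join $(1,z)$ to $s$ with weight $2c\,\omega(z)$, and to $p$ with weight $2-2c\,\omega(z)$.
\item For $1\le z\le m-1$, join $(T,z)$ to $t$ and to $p$ with $4^T$ times these two weights, respectively.
\end{itemize}
Merging parallel edges does not change the sum in Lemma~\ref{lem:formula}. After merging, the weights lie in $[4/m^2,\,3\cdot4^T]$, so their ratio is at most $m^24^T\le8^T$. The number of vertices is $n_0=T(m-1)+3\le km^3$.

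\textbf{The potentials.}
Consider a function $y$ with $y(i,z)=y_i\,\omega(z)$, $y(s)=y_0$, $y(t)=y_{T+1}$, and $y(p)=0$. It is harmonic on layer $i$ if and only if
\begin{equation}
\label{eq:rec}
5y_i=c\,(y_{i-1}+4y_{i+1}).
\end{equation}
Also, $(\LL y)(s)$ is a positive multiple of $y_0-ry_1$, where $r=\sum_z\omega(z)^2/\sum_z\omega(z)\in[1/2,1]$.

Let $(\alpha_i)$ solve \eqref{eq:rec} with $\alpha_0=r\alpha_1>0$, and write $\alpha_{i+1}=(1+\delta_i)\alpha_i$. Then $\delta_0\in[0,1]$, and
\[
4\delta_i=5\Big(\frac1c-1\Big)+\frac{\delta_{i-1}}{1+\delta_{i-1}}\qquad(1\le i\le T).
\]
So every $\delta_i$ is nonnegative. After scaling to $\alpha_{T+1}=1$, this sequence describes $h$, and $q=\alpha_0$.
Since $1/c-1\le\pi^2/m^2$, summing the recurrence gives
\[
\ln\frac1q\le\sum_{i=0}^T\delta_i\le\frac43+\frac53\pi^2k .
\]
Hence $\ell\le19k$.

Let $(\beta_i)$ solve \eqref{eq:rec} with $\beta_{T+1}=0$ and $\beta_T>0$. Backward induction gives $\beta_{i-1}\ge5\beta_i-4\beta_{i+1}\ge4\beta_i$. In particular $\beta_0>r\beta_1$, so after a positive scaling this sequence describes $g$.

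\textbf{The condition number.}
Fix $1\le i<T$. At every vertex $a$,
\[
h(a)(\LL g)(a)-g(a)(\LL h)(a)=\sum_bw_{ab}\big(g(a)h(b)-g(b)h(a)\big).
\]
Sum this over $s$ and the first $i$ layers. Internal edges cancel and edges at $p$ contribute zero, so
$q=4^i\,cm\,(\beta_i\alpha_{i+1}-\beta_{i+1}\alpha_i)$. In particular, $4^i\beta_i\alpha_{i+1}\ge q/m$.

Consider the two edges from $(i,z)$ to $(i+1,z\pm1)$, where $1\le z\le m-1$. On each of them $g$ drops by at least $\beta_i\,\omega(z)/2$, because $\omega(z\pm1)\le2\omega(z)$ and $\beta_{i+1}\le\beta_i/4$.
Their values of $|\nabla h|$ sum to at least $\alpha_{i+1}|\omega(z+1)-\omega(z-1)|$. So these edges, over all $z$, contribute at least
\[
\frac q{2m}\sum_{z=1}^{m-1}\big|\omega(z)\omega(z+1)-\omega(z-1)\omega(z)\big|
\]
to $q\kappa$. The product $\omega(z)\omega(z+1)$ vanishes at $z=0$ and $z=m-1$, and it is at least $c\ge1/2$ at $z=\lfloor m/2\rfloor$. So the last sum is at least $1$. Summing over $i$ gives
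\[
\kappa\ge\frac{T-1}{2m}\ge\frac49km .
\]
Scaling the smallest weight to $1$ proves (a).

\textbf{Unit weights.}
Scale the smallest weight to $10n_0^2$ and round all weights up to integers. By Lemma~\ref{lem:forest} with $\epsilon=1/(10n_0^2)$, this changes $\ell$ by at most $1$ and $\kappa$ by at most $2/5$. Since $km\ge3$, we still have $\ell\le20k$ and $\kappa\ge km/4$.

Now replace each edge of weight $w$ by $w$ disjoint paths of two unit edges. On the old vertices, $h$ is unchanged and $g$ doubles. At each new vertex, both potentials equal the average over its two neighbors. By Lemma~\ref{lem:formula}, $\kappa$ is unchanged, and so is $q$.
Since $n_0\le T^{3/2}$ and $T\ge9$, the number of vertices is at most $11n_0^4\,8^T\le11T^6\,8^T\le64^T$. This proves (b).
\end{proof}

We can now assemble the main theorem.

\mainTheorem*

\begin{proof}
The upper bound follows from Lemmas~\ref{lem:forest}, \ref{lem:bounded}, and~\ref{lem:cube}.

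For the lower bound, let $k=\lfloor\lambda/20\rfloor\ge\lambda/40$. Then $\Phi(n,U,\lambda)\le40\,\Phi(n,U,k)$.
Lemma~\ref{lem:fan}, with parameter $\min\{k,n-2\}$, gives an admissible instance with $\kappa\ge\min\{k,n\}/9$. This suffices if $k\ge n$, so assume $k<n$. Put
\[
m_1=\min\bigg\{\Big(\frac nk\Big)^{1/3},\ \sqrt{\frac{\log_8U}k}\bigg\},\qquad m_2=\sqrt{\frac{\log_{64}n}k}.
\]
If $m_1\ge3$, then Lemma~\ref{lem:strip}(a) with $m=\lfloor m_1\rfloor$ gives an admissible instance with $\kappa=\Omega(km_1)$.
If $m_2\ge3$, then Lemma~\ref{lem:strip}(b) with $m=\lfloor m_2\rfloor$ gives one with $\kappa=\Omega(km_2)$.
When $m_i<3$, the instance from Lemma~\ref{lem:fan} already has $\kappa=\Omega(km_i)$.
So the best of these instances has $\kappa=\Omega(k(1+m_1+m_2))$. Finally,
\[
\Phi(n,U,k)\le k+\sqrt{k\ln n}+\min\big\{n^{1/3}k^{2/3},\ \sqrt{k\ln U}\big\}=O\big(k(1+m_1+m_2)\big).\qedhere
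\]
\end{proof}

\end{document}
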